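# One Inequality for Four Regimes: A Short Convergence Proof for Constrained Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained offline reinforcement learning (RL) asks for a high-reward policy that respects a cost budget, using only logged data. Guo et al. (2025) state that their algorithm DRCORL has optimality gap and constraint violation $\mathcal O(\epsilon_{\rm offline})+\mathcal O\big(\sqrt{|\mathcal S||\mathcal A|/((1-\gamma)^3T)}\big)$, where $\epsilon_{\rm offline}$ is the critic error. We give a self-contained proof of less than a page that treats all four update regimes at once. Under their assumptions, and with a large step size, it gives the stated bound. With a small step size, the same proof removes their assumption that the iterates stay near the behavioral policy, at the price of $(1-\gamma)^4$ in place of $(1-\gamma)^3$. A four-state example shows that this price is unavoidable, and that the exponent 3 is false at the step size of the original analysis.

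## 1 Introduction

An offline safe RL agent must improve its return and control its cost without collecting new data. DRCORL [1] does so by switching. It takes a reward step when the estimated cost is low and a cost step when it is high. In a band between the two, it averages the gradients, first projecting them if they conflict.

The main theorem of [1] (Theorem 3.1 there) gives a convergence rate for this rule. Its proof imports four one-step inequalities and a lemma that counts iterations from the analysis of ESPO [2], which extends that of CRPO [3]. This raises a question:

> *Can the switching rule be analyzed without separating the regimes or counting how often each occurs?*

It can. One identity bounds a weighted sum of reward gaps and budget excesses. The switching rule supplies a matching lower bound at every iteration, and subtracting the two proves the theorem. The only outside fact needed is Hoeffding's lemma.

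Our contributions are: ① a short proof of the stated rate under the assumptions of [1]; ② from the same proof, guarantees that need only accurate critics; and ③ an example showing that the stated power of $1-\gamma$ fails if one keeps the original step size or drops the assumption on the iterates.

## 2 Preliminary

Consider a constrained Markov decision process (CMDP) with finite spaces $\mathcal S,\mathcal A$, kernel $P$, discount $\gamma$, initial distribution $\rho$ and budget $b$. After a common rescaling, the reward $r$ and cost $c$ lie in $[0,1]$. Put
$$H=\frac1{1-\gamma},\qquad n=|\mathcal S||\mathcal A|,\qquad \epsilon=\epsilon_{\rm offline}.$$
For $\diamond\in\{r,c\}$, the value functions $V^\pi_\diamond$ and $Q^\pi_\diamond$ take values in $[0,H]$.

The comparator $\pi^*$ is any policy with $V_c^{\pi^*}(\rho)\le b$, for instance an optimal one. Its normalized discounted state distribution is $d^*$. The behavioral policy is $\pi_b$, and the initial softmax policy is $\pi_1$. Fix $K>0$ with
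$$\mathbb E_{s\sim d^*}D_{\rm KL}\big(\pi^*(\cdot|s)\,\|\,\pi_1(\cdot|s)\big)\le K .$$
For uniform $\pi_1$, one can take $K=\ln|\mathcal A|$.

Hoeffding's lemma [12] says that $\ln\mathbb E e^{X-\mathbb EX}\le R^2/8$ when $X$ lies in an interval of length $R$. Consequently, the mean of $k$ independent copies of $X$ deviates from $\mathbb EX$ by more than $u$ with probability at most $2e^{-2ku^2/R^2}$.

## 3 Methodology

### 3.1 Offline Critics

At iteration $t$ the algorithm holds critics $\hat Q^t_r,\hat Q^t_c$ with values in $[0,H]$. In [1], $\epsilon$ is defined as their evaluation error, and the dataset hypothesis serves only to supply the following property.

**Assumption 1 (Critic accuracy).** With probability at least $1-\delta$, we have $\|\hat Q^t_\diamond-Q^{\pi_t}_\diamond\|_\infty\le\epsilon$ for all $t\le T$ and $\diamond\in\{r,c\}$.

Our convergence proof is deterministic on this event, so it applies to any critic and sample size that deliver it. The sample size printed in [1] scales as $\epsilon^{-1}$. It should read $\epsilon^{-2}$, as in the result cited there [6, Theorem 3]: distinguishing coins of bias $\frac12\pm2\epsilon$ already takes order $\epsilon^{-2}$ samples. For completeness, Appendix A.1 proves a sufficient condition that allows the iterates to depend on the data.

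**Proposition 3.1 (Sample size).** *Suppose the dataset consists of $N$ i.i.d. transitions, with each pair $(s,a)$ having probability at least $1/C$. Let $\mathcal F\subset[0,H]^{\mathcal S}$ be a fixed finite set whose convex hull contains $V_r^\pi$ and $V_c^\pi$ for every policy the algorithm can visit. (The set $\{0,H\}^{\mathcal S}$ always qualifies.) If $0<\epsilon\le H$ and*
$$N\ge\frac{2C\ln(2n|\mathcal F|/\delta)}{\epsilon^2(1-\gamma)^4},$$
*then the Q-functions of the empirical model satisfy Assumption 1.*

### 3.2 Safe Adaptation

We study the iteration analyzed in [1]: tabular softmax natural policy gradient, with the diffusion regularizer omitted. Absorbing a factor $H$ into the step size $\eta$, it reads
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\,e^{\eta g_t(s,a)},\qquad g_t=x_t\hat Q^t_r-y_t\hat Q^t_c. \tag{1}$$
Write $g_r=\hat Q_r^t$, $g_c=-\hat Q^t_c$ and $\hat V_t=\mathbb E_{s\sim\rho,a\sim\pi_t}\hat Q^t_c(s,a)$. Given a cost limit $l$ and slacks $h^-,h^+\ge0$, the coefficients are
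$$(x_t,y_t)=\begin{cases}(1,0),&\hat V_t\le l-h^-,\\[2pt] \Big(\frac12+\frac{\omega}{2\|g_r\|_2^2},\ \frac12+\frac{\omega}{2\|g_c\|_2^2}\Big),& l-h^-<\hat V_t\le l+h^+,\\[2pt] (0,1),&\hat V_t>l+h^+,\end{cases} \tag{2}$$
where $\omega=\max\{0,-\langle g_r,g_c\rangle\}$ and $0/0=0$. The middle line is gradient manipulation. It averages $g_r$ and $g_c$, after projecting each orthogonally to the other if they conflict.

**Definition (Weighted policy).** The output $\tilde\pi$ equals $\pi_t$ with probability $x_t/\sum_{j\le T}x_j$, and $\mathbb E$ denotes expectation over this draw.

The output is displayed as an average of policies in [1]. The proof there averages their values, which corresponds to a random draw as in [2].

### 3.3 Convergence Guarantee

Two further assumptions are made in [1]. The first is the bound on $e_Q$ assumed in its Appendix A.2, in the larger Euclidean norm. The second is its Assumption A.1.

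**Assumption 2 (Weighted error).** On the event of Assumption 1, $\sum_{t\le T}e_t\le LT\epsilon$, where
$$e_t=x_t\|\hat Q^t_r-Q_r^{\pi_t}\|_\infty+y_t\|\hat Q^t_c-Q_c^{\pi_t}\|_\infty .$$

**Assumption 3 (Bounded ratio).** All iterates satisfy $|\ln(\pi_t(a|s)/\pi_b(a|s))|\le\epsilon_{\rm dist}$ for all $s,a$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. Run (1)–(2) with $l=b$, $h^-=0$ and $h^+=\tau$, using either of the following choices.*

*(i) Under Assumption 3:*
$$\eta=\sqrt{\frac{T}{nH}},\qquad \tau=3LH\epsilon+(K+2\epsilon_{\rm dist})\sqrt{\frac{|\mathcal S||\mathcal A|}{(1-\gamma)^3T}} .$$

*(ii) Without Assumption 3:*
$$\eta=\frac2H\sqrt{\frac K{nT}},\qquad \tau=3LH\epsilon+\sqrt{\frac{K|\mathcal S||\mathcal A|}{(1-\gamma)^4T}} .$$

*Then, with probability at least $1-\delta$, the policy $\tilde\pi$ is well defined and*
$$V_r^{\pi^*}(\rho)-\mathbb E[V_r^{\tilde\pi}(\rho)]\le2\tau,\qquad \mathbb E[V_c^{\tilde\pi}(\rho)]-b\le\tau+\epsilon .$$

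The proof is in Appendix A.2. Choice (i) gives both bounds of the main theorem of [1], whose statement leaves the step size free. The $\mathcal O(\epsilon)$ term hides a factor $LH$ here, compared with $LH^2$ in the reward bound there.

Choice (i) should be read with care. At so large a step, Assumption 3 holds only if every $g_t(s,\cdot)$ is nearly constant, so the assumption is very restrictive. Section 4 shows that the exponent 3 does depend on it. Choice (ii) is the more useful guarantee.

The coefficients in (2) can be arbitrarily large, which is why Assumption 2 appears. Rescaling the steps removes that assumption, along with the factor $|\mathcal S||\mathcal A|$.

**Corollary 3.3.** *Divide $(x_t,y_t)$ by $x_t+y_t$ in both the update and the output weights, and take $l=b+\tau$. Then Theorem 3.2 holds without Assumption 2, with $L$ and $n=|\mathcal S||\mathcal A|$ replaced by $1$, and with violation at most $2\tau+\epsilon$. In particular, under Assumption 1 alone, both errors are at most*
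$$\frac{7\epsilon}{1-\gamma}+\frac{2}{(1-\gamma)^2}\sqrt{\frac KT}.$$

## 4 Hard Instances

Define
$$\mathrm{Err}=\big(V_r^{\pi^*}(\rho)-\mathbb E[V_r^{\tilde\pi}(\rho)]\big)+\tfrac18\big(\mathbb E[V_c^{\tilde\pi}(\rho)]-b\big).$$
Any common upper bound on the gap and the violation also bounds $\frac89\mathrm{Err}$. The next result, proved in Appendix A.4, is not used in the proof of Theorem 3.2.

**Proposition 4.1 (Horizon dependence).** *Let $H\ge3$. There is a family of deterministic CMDPs with four states and three actions for which the following hold, with exact critics, uniform $\pi_1=\pi_b$, and optimal $\pi^*$.*

*(a) For every sufficiently small $\eta$, some member has this property: whenever $l=b$, $h^-=0$ and $h^+\ge\eta H^2/32$, Assumption 3 holds with $\epsilon_{\rm dist}=1$, and $\mathrm{Err}\ge\eta H^3/15000$ for all $T$.*

*(b) For every $T\ge H^2$, some member has $\mathrm{Err}\ge H^2/(1000\sqrt T)$ for all step sizes $\eta_1,\dots,\eta_T>0$ and all slacks with $|l-h^--b|\le H/10$.*

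In our units, the parameters of [1, 2] are $\eta\asymp(nHT)^{-1/2}$ and $h^+\asymp\sqrt{nH^3/T}$. (The formula in [1] has $\eta$ on both sides, and we read it as in [2].) For large $T$, part (a) then gives an error of order at least $H^{5/2}/\sqrt T$. The bound $\mathcal O(\sqrt{nH^3/T})$ is therefore false at that step size, unless its constant may depend on $\gamma$.

Part (b) shows that the power of $H$ in Theorem 3.2(ii) and in the last bound of Corollary 3.3 is optimal, even with adaptive steps.

## 5 Related Work

**Switching Methods in Safe RL.** CRPO [3] alternates reward and cost steps. PCRPO [4] adds the band, using the projection of Yu et al. [5]. ESPO [2] analyzes that rule, and [1] carries the analysis offline. These are the closest proofs we know. They pass through a policy improvement bound, a Lipschitz estimate for values, and a dichotomy on the number of reward-seeking iterations. Our proof needs none of the three.

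**Online Learning and Convex Optimization.** Our ingredients are classical. The performance difference identity is due to Kakade and Langford [7]. Combining it with exponential weights at each state is the method of Even-Dar, Kakade and Mansour [8]; see also [9]. Letting infeasible iterations pay for the regret is the idea behind Polyak's switching method [10] and its mirror descent versions [11]. What we add is inequality (6), which lets this argument absorb gradient manipulation. Proposition 3.1 is a standard simulation-lemma argument [13].

**Horizon Dependence.** The extra horizon factor of statewise policy updates has been studied in adversarial MDPs [14, 15], and [14] gives a lower bound for local algorithms using a construction with two sinks. Our example also uses two sinks. Its payoffs are fixed, and the oscillation comes from the switching rule.

## 6 Conclusion and Limitations

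The convergence of DRCORL's switching rule follows from one telescoping sum and one pointwise inequality. The argument gives the rate stated in [1] under the assumptions made there, and a rate with optimal horizon dependence for this algorithm without them.

We depart from [1] in two places, both by necessity: the exponent 3 uses a different step size, and the sample size is quadratic in $1/\epsilon$. Like [1], we treat only the tabular iteration without the regularizer. Proposition 3.1 assumes that the data cover every state–action pair, and it does not address the neural critics used in practice.

## Appendix A Proofs of Theoretical Results

### A.1 Proof of Proposition 3.1

Let $\hat P$ be the empirical kernel and put $u=\epsilon^2/H^4\le1$. Call $(s,a,f)\in\mathcal S\times\mathcal A\times\mathcal F$ *bad* if $(s,a)$ is never sampled or $|(\hat P-P)f(s,a)|>\epsilon/H$. Given that $(s,a)$ is sampled $k\ge0$ times, this has probability at most $2e^{-uk}$ by Hoeffding's inequality. Since $k$ is binomial,
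$$\mathbb Ee^{-uk}\le e^{-N(1-e^{-u})/C}\le e^{-Nu/(2C)}.$$
By a union bound, no triple is bad with probability at least $1-\delta$.

On this event, convexity gives $\|(\hat P-P)V\|_\infty\le\epsilon/H$ for every $V$ in the convex hull of $\mathcal F$. The true and empirical values of a policy satisfy
$$\hat Q-Q=\gamma\hat P(\hat V-V)+\gamma(\hat P-P)V .$$
Hence $\|\hat Q-Q\|_\infty\le\gamma\|\hat Q-Q\|_\infty+\epsilon/H$ for every iterate, which gives $\|\hat Q-Q\|_\infty\le\epsilon$. ∎

### A.2 Proof of Theorem 3.2

Work on the event of Assumption 1. Write $V^t_\diamond=V_\diamond^{\pi_t}(\rho)$ and $V^*_\diamond=V_\diamond^{\pi^*}(\rho)$, and define
$$[f]_t=\mathbb E_{s\sim d^*}\sum_a\big(\pi^*(a|s)-\pi_t(a|s)\big)f(s,a),\qquad D_t=\mathbb E_{s\sim d^*}D_{\rm KL}(\pi^*\|\pi_t).$$
The bracket is linear, vanishes on functions of $s$ alone, and is at most $2\|f\|_\infty$.

**Step 1: One bound for every regime.** Along a trajectory of $\pi^*$, the sum
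$$\sum_{k\ge0}\gamma^k\big(\diamond(s_k,a_k)+\gamma V_\diamond^{\pi_t}(s_{k+1})-V_\diamond^{\pi_t}(s_k)\big)$$
telescopes. Taking expectations gives $V^*_\diamond-V^t_\diamond=H[Q_\diamond^{\pi_t}]_t$. Now replace the Q-functions and $V_c^t$ by their estimates, and use $V_c^*\le b$:
$$x_t(V_r^*-V_r^t)+y_t(\hat V_t-b)\le H[g_t]_t+3He_t. \tag{3}$$

**Step 2: Summation.** By (1), $\eta g_t$ and $\ln(\pi_{t+1}/\pi_t)$ differ by a function of $s$. Therefore
$$\eta[g_t]_t=D_t-D_{t+1}+\mathbb E_{s\sim d^*}D_{\rm KL}(\pi_t\|\pi_{t+1}). \tag{4}$$

In case (i), Assumption 3 bounds the last term by $\kappa=2\epsilon_{\rm dist}$.

In case (ii), projecting and averaging do not increase the largest Euclidean norm, so $\|g_t\|_2\le H\sqrt n$. Thus $g_t(s,\cdot)$ lies in an interval of length $H\sqrt{2n}$. Hoeffding's lemma gives, at each state,
$$D_{\rm KL}(\pi_t\|\pi_{t+1})=\ln\mathbb E_{a\sim\pi_t}e^{\eta(g_t-\mathbb E_{\pi_t}g_t)}\le\kappa:=\eta^2H^2n/4 .$$

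In both cases, summing (3) and substituting the value of $\eta$ yields
$$\sum_{t\le T}\Big(x_t(V_r^*-V_r^t)+y_t(\hat V_t-b)\Big)\le\frac H\eta(K+T\kappa)+3HLT\epsilon\le T\tau. \tag{5}$$

**Step 3: The switching rule.** At every iteration,
$$2\tau x_t+y_t(\hat V_t-b)\ge\tau,\qquad\text{strictly if }x_t=0. \tag{6}$$
Indeed, (2) makes both terms nonnegative, and either $x_t\ge\frac12$, or $y_t=1$ and $\hat V_t-b>\tau$.

If every $x_t$ were zero, (6) would contradict (5). So $\tilde\pi$ is well defined. Subtracting the sum of (6) from (5) leaves
$$\sum_{t\le T}x_t\,(V_r^*-V_r^t-2\tau)\le0,$$
which is the reward bound. Finally, $x_t>0$ forces $V_c^t\le\hat V_t+\epsilon\le b+\tau+\epsilon$, which gives the cost bound. ∎

### A.3 Proof of Corollary 3.3

Now $x_t+y_t=1$. Hence $e_t\le\epsilon$, and $g_t(s,\cdot)$ lies in an interval of length $H$. So (5) holds with $L=n=1$. Since $y_t>0$ implies $\hat V_t-b>\tau$, inequality (6) also holds. Conclude as before, noting that $x_t>0$ now implies $\hat V_t\le b+2\tau$. ∎

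### A.4 Proof of Proposition 4.1

**The instances.** The start state $s_0$ has three actions:

- Action $0$ costs $\frac12$ and stays at $s_0$.
- Action $+$ costs $1$ and leads to an absorbing state of cost $1$.
- Action $-$ costs $0$ and leads to an absorbing state of cost $0$.

A fourth state $s_\star$ is isolated and absorbing, with cost $0$. It matters only through the norms in (2). Set $b=H/2$ and
$$r=c/8+\Delta\,\mathbf 1_{(s_0,0)}+\zeta\,\mathbf 1_{s_\star},\qquad \Delta\in[0,\tfrac12],\quad\zeta\in[0,1].$$

The policy changes only at $s_0$. There, put $p=\pi(0)$, $z=\ln(\pi(+)/\pi(-))$ and $W=1/(1-\gamma p)$. With $\sigma(z)=1/(1+e^{-z})$, the Bellman equations give
$$V_c-b=H(1-p)W\big(\sigma(z)-\tfrac12\big),\qquad V_r=V_c/8+\Delta pW, \tag{7}$$
$$Q_c(s_0,\cdot)=\big(b+\gamma(V_c-b),\,H,\,0\big),\qquad Q_r(s_0,\cdot)=Q_c(s_0,\cdot)/8+(\Delta W,0,0). \tag{8}$$
Since $pW\le H$, always staying is optimal, and $\mathrm{Err}=\Delta(H-\mathbb E[pW])$. When $p\le\frac12$, we have $W\in[1,2]$ and $(1-p)W\in[\frac12,1]$. Hence
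$$\mathrm{Err}\ge\Delta(H-1)\ge\tfrac23\Delta H\qquad\text{if all iterates have }p\le\tfrac12. \tag{9}$$
If $\zeta=1$, then $\|Q_r\|_2^2\ge3H^2$ and $\|Q_c\|_2^2\le5H^2$, so $x_t<2$ by Cauchy–Schwarz.

**Part (a).** We choose $\Delta\in[0,\eta H^2]$ and $\zeta$ so that the run has period two. Limits below are as $\eta\to0$ with $H$ fixed, uniformly in $\Delta$.

Since $V_c^1=b$, the first step is a reward step. It gives $z_2=\eta H/8$ and $p_2\to\frac13$. By (7), for small $\eta$,
$$v:=V_c^2-b\in[\eta H^2/80,\ \eta H^2/32].$$
So the second step lies in the band. Call its coefficients $(x,y)$. By (8), the two steps cancel if
$$x=8y-1\qquad\text{and}\qquad\Delta\big(W_1+(8y-1)W_2\big)=\gamma v/8. \tag{10}$$

Neither $\pi_2$ nor $y$ depends on $\zeta$, and $8y-1\to\frac72$. In the second equation, the left side is smaller than the right at $\Delta=0$ and larger at $\Delta=\eta H^2$. By continuity there is a solution. The factor multiplying $\Delta$ is at most $10$, so $\Delta\ge\gamma v/80\ge\eta H^2/9600$.

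Fix this $\Delta$. At $\zeta=0$ we have $x\to\frac92$, while at $\zeta=1$ we have $x<2$. So some $\zeta$ solves the first equation.

The run now alternates between $\pi_1$ and $\pi_2$ forever. Both satisfy $|\ln(\pi_t/\pi_b)|\le\eta H\le1$, and (9) gives $\mathrm{Err}\ge\eta H^3/14400$.

**Part (b).** Take $\zeta=1$, $\xi=1/(80\sqrt T)$ and $\Delta=\xi H/8$. Define
$$\Psi=\ln p-\frac{\ln\pi(+)+\ln\pi(-)}{2H}+\xi\varphi(z),\qquad\varphi(z)=\max\{|z|-1,0\}.$$
Then $\ln p\le\Psi$, and initially $\Psi=-\gamma\ln3$.

We claim that a step from a policy with $p\le\frac12$ raises $\Psi$ by at most $1/(80T)$. Since $-\frac23\ln3+\frac1{80}<-\ln2$, induction then keeps $p\le\frac12$ for $T$ steps. By (9), $\mathrm{Err}\ge H^2/(960\sqrt T)$.

To prove the claim, consider a step $\pi\to\pi'$ of size $\eta$ with coefficients $(x,y)$. Put $m=x/8-y$, so that $z'-z=\eta mH$. A reward step has $m=x/8>0$. Every other step has $y\ge\frac12>x/4$, so $m<-x/8$. In all cases,
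$$\eta x\Delta\le\xi|z'-z|.$$
By (7) and the condition on the slack, $z$ can increase only from $z\le1$ and decrease only from $z\ge-1$. The estimates below are symmetric under $z\mapsto-z$, so assume $z\le1$ and $z'>z$.

At $s_0$, let $\bar g=\mathbb E_\pi g$. Then
$$g=(m/2+x\Delta+\gamma\bar g,\ mH,\ 0),\qquad \ln(\pi'/\pi)=\eta(g-\bar g)-D_{\rm KL}(\pi\|\pi').$$
Substituting into $\Psi$, the terms in $m$ and $\bar g$ cancel:
$$\Psi'-\Psi=\eta x\Delta+\xi\big(\varphi(z')-\varphi(z)\big)-\gamma D_{\rm KL}(\pi\|\pi').$$
The chain rule for relative entropy gives $D_{\rm KL}(\pi\|\pi')\ge(1-p)\int_z^{z'}(\sigma(u)-\sigma(z))\,du$. As $\gamma(1-p)\ge\frac14$,
$$\Psi'-\Psi\le\int_z^{z'}\Big(\xi\big(1+\varphi'(u)\big)-\tfrac14\big(\sigma(u)-\sigma(z)\big)\Big)\,du .$$
The integrand is nonpositive for $u<-1$. At $u=\max\{z,-1\}+w$ with $w\ge0$, it is at most $2\xi-\min\{w,1\}/40$, because $\sigma'\ge\frac1{10}$ on $[-1,2]$. The positive part of this bound integrates to $80\xi^2=1/(80T)$, which proves the claim. ∎
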